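\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcounter{proofpart}
\newtheorem{claim}{Claim}[proofpart]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\PoA}{PoA}
\newcommand{\Pk}[1]{\mathcal{P}^{\rm #1}}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of Peak Pricing: Tight Bounds for Forecast-Independent Electricity Tariffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demand charges are meant to lower the peak load on the grid, but they are fixed before consumers receive their forecasts. Shah and Marden compared anytime (AP), coincident (CP), and progressive (PP) peak pricing in a game where users split fixed loads over $T$ periods. They judge a mechanism by its worst equilibrium peak over the support of a random baseline load. We determine the best guarantees in this model among all mechanisms whose bills are locally bounded and do not depend on the baseline distribution. Our main result is that the best ratio to the optimal peak is exactly $1/(1-(1-1/T)^T)$, which tends to $e/(e-1)$. Mechanisms that are optimal under perfect forecasts cannot beat $2-1/T$. We also find the exact tradeoff between matching CP on deterministic baselines and matching AP on random ones. A convex piecewise linear tariff comes within $(1+\sqrt2)/2$ of both, and no smaller factor works for every $T$. Finally, we show that PP does not always improve on CP, which was left open. With uniform time-of-use rates and any exponent above one, its peak can exceed that of CP by a factor approaching $2-1/T$. This is tight among markets where both have approximate equilibria.
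\end{abstract}

\section{Introduction}

A power grid must be sized for its peak demand, so providers use demand charges to move flexible consumption away from busy periods. A tariff typically stays in force for years, while the forecasts on which consumers act change daily. One pricing rule must therefore work for many forecasts.

Shah and Marden \cite{SM} study three such rules. \emph{Anytime peak pricing} (AP) charges for a user's own maximum consumption. \emph{Coincident peak pricing} (CP) charges for consumption at the time of the system peak, and \emph{progressive peak pricing} (PP) charges for a power of that quantity. They show that CP attains the optimal peak when the inflexible baseline load is known, but can lose to AP when it is random. They ask whether some mechanism keeps the advantages of both. They also prove that PP is no worse than CP on one family of distributions, conjecture that this extends much further, and leave open whether it holds for all distributions.

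This paper asks how far any pricing rule can improve on these three. We keep the metric of \cite{SM}, the worst equilibrium peak over the support of the baseline. We allow any locally bounded bills that do not depend on the baseline distribution, including bills based on forecasts that the users report. Our main result, Theorem~\ref{thm:main}, shows that the best guarantee relative to the optimal peak over $T$ periods is
\[
\kappa_T\triangleq\frac{1}{1-(1-1/T)^T}<\frac{e}{e-1}\approx1.582 .
\]
Any mechanism that is optimal on deterministic baselines, as CP is, has a ratio of at least $2-1/T$. Both facts follow from a characterization of achievable guarantees (Theorem~\ref{thm:chain}). It says that a mechanism can promise exactly what a single schedule can deliver against an increasing sequence of baselines.

We then turn to the two questions of \cite{SM}. Theorem~\ref{thm:frontier} gives, for each $T$, the exact tradeoff between matching CP on deterministic baselines and matching AP on random ones, and a simple allowance tariff attains all of it. Theorem~\ref{thm:pp} shows that, with uniform time-of-use rates, PP can induce almost $2-1/T$ times the peak of CP for every exponent above one. For $T\ge3$, PP can lose even when every period has the same largest possible baseline.

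Game-theoretic work on peak charges has mostly analyzed given tariffs. Besides \cite{SM}, Chen, Sethuraman, and Xu \cite{CSX} solve two-period CP games with shifting costs, and Zhang et al.\ \cite{Zhang} study learning and herding under CP. Optimizing over the rules is the subject of coordination mechanisms \cite{CKN}. Recent versions give the designer a prediction \cite{GKST,CCSV}, whereas here only the users have one. Closer to our setting, Alghouass et al.\ \cite{ABGM} seek one centrally chosen schedule that is good both for a predicted scenario and for an uncertainty set. For interval uncertainty this is a problem about two ordered scenarios. In our model, incentives force a requirement of this kind along chains of every length.

Our proofs borrow several ideas. Mixing in an unlikely scenario is how Brehmer and Strokorb \cite{BS} show that scoring rules cannot detect properties such as the upper endpoint of a distribution. We iterate this step and prove a converse, using a scoring rule of Matheson and Winkler \cite{MW}. The constant $\kappa_T$ and the geometric sequence behind it appear in preemptive online scheduling \cite{CVW}, and the averaging step behind $2-1/T$ is Graham's \cite{Graham}. The terms consistency and robustness are adapted from \cite{LV}.

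Section~\ref{sec:model} describes the market and the class of mechanisms. Section~\ref{sec:results} states the results with examples, and Section~\ref{sec:conclusion} concludes. \textbf{The proofs are collected in the Appendix.}

\section{Electricity Market Model}\label{sec:model}

We use the market of \cite{SM} with $T\ge2$ periods. Throughout, $\|\cdot\|$ is the maximum norm, $e_t$ is the $t$th unit vector, $\mathbf 1$ is the all-ones vector, and vectors are compared coordinatewise.

\vspace{.2cm}
\noindent\textbf{\emph{-- Flexible users:}} There are $N\ge1$ Players, and Player $i$ must consume $r_i>0$ units. Put $R=\sum_ir_i$, $\mu=R/T$, $w_i=r_i/R$, and
\[
\mathcal X\triangleq\Big\{x\in\mathbb R^T_{\ge0}\;\Big|\;\sum_tx^t=R\Big\}.
\]
Player $i$ chooses an action $a_i\in w_i\mathcal X$, and the \emph{flexible load} is $x=\sum_ia_i\in\mathcal X$.\footnote{In \cite{SM} a Player may consume more than $r_i$. We exclude this to keep the action sets compact. The end of the Appendix shows that Theorem~\ref{thm:pp} holds under either convention when the energy rate is positive.}

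\vspace{.2cm}
\noindent\textbf{\emph{-- Inflexible users:}} The baseline $b\in\mathbb R^T_{\ge0}$ is drawn from a distribution $B$ of bounded support, which the Players know. Its \emph{envelope} $u=u(B)$ is given by $u^t=\max_{b\in\supp(B)}b^t$.

\vspace{.2cm}
The peak demand is $\|b+x\|$, and its worst value over the support is $\|u+x\|$. A planner who knows $B$ can therefore achieve $W(u)$ and no less, where
\begin{equation}\label{eq:W}
W(v)\triangleq\min_{x\in\mathcal X}\|v+x\|=\max\Big\{\|v\|,\ \mu+\frac1T\sum_tv^t\Big\}.
\end{equation}

\begin{definition}
A \emph{mechanism} gives each Player a set of messages, possibly a singleton. Before $b$ is drawn, each Player chooses a message and an action. Player $i$ then pays a bill $J_i$ determined by all these choices and by $b$. Bills are Borel in $b$, and are uniformly bounded when $b$ ranges over a bounded set. They may depend on $T$ and $r_1,\dots,r_N$, but not on $B$.
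\end{definition}

The mechanisms of \cite{SM} use no messages. They have time-of-use rates $p^t\ge0$ and a demand rate $p^{\rm D}>T\max_tp^t$, and their bills are
\[
J_i^{\rm AP}=\sum_tp^ta_i^t+p^{\rm D}\|a_i\|,\quad
J_i^{\rm PP}=\sum_tp^ta_i^t+p^{\rm D}\big(a_i^{\hat t}\big)^\delta .
\]
Here $\hat t$ is the earliest period maximizing $b^t+x^t$, and $\delta\ge1$. The case $\delta=1$ is CP.

A pure strategy profile is an \emph{$\varepsilon$-equilibrium} if no Player can lower their expected bill by more than $\varepsilon$ by deviating.

\begin{definition}[\cite{SM}]
The \emph{equilibrium peak demand} of a mechanism $\rm M$ is
\[
\Pk{M}(B)\triangleq\lim_{\varepsilon\to0^+}\ \sup_{\varepsilon\text{-equilibria}}\ \max_{b\in\supp(B)}\|b+x\|.
\]
\end{definition}

We set $\Pk M(B)=\infty$ if there is no $\varepsilon$-equilibrium for some $\varepsilon>0$.\footnote{Existence under CP is stated in \cite[Prop.~1]{SM}, but the argument there treats deterministic baselines. We verify existence directly in each of our constructions.} We write $\Pk M(b)$ when the baseline is deterministic. The \emph{price of anarchy} of $\rm M$ is
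\[
\PoA({\rm M})\triangleq\sup_B\ \Pk M(B)/W(u(B)).
\]
It is shown in \cite{SM} that AP makes every Player consume evenly and that CP is optimal on deterministic baselines:
\begin{equation}\label{eq:known}
\Pk{AP}(B)=\|u\|+\mu,\qquad \Pk{CP}(b)=W(b).
\end{equation}

\section{Peak Guarantees}\label{sec:results}

We first compare mechanisms with the planner, then with AP and CP, and finally we compare PP with CP. All results hold for any $N$ and any $r_1,\dots,r_N$.

\subsection{The Best Possible Mechanism}

\begin{theorem}\label{thm:main}
Consider a market with $T\ge2$ periods.
\begin{enumerate}[label=(\alph*)]
\item Every mechanism has $\PoA({\rm M})\ge\kappa_T$. This remains true if the supremum is restricted to baselines whose coordinates are independent and have densities.
\item Some mechanism has $\PoA({\rm M})=\kappa_T$.
\item If $\Pk M(b)=W(b)$ for every deterministic $b$, then $\PoA({\rm M})\ge2-1/T$.
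\end{enumerate}
\end{theorem}

Since $\kappa_T<2-1/T$, the best mechanism must give up optimality under perfect forecasts. We derive Theorem~\ref{thm:main} from the following characterization, which removes the game from the design problem.

\begin{theorem}\label{thm:chain}
For continuous $G_0,G:\mathbb R^T_{\ge0}\to\mathbb R$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some mechanism satisfies $\Pk M(b)\le G_0(b)$ for every deterministic $b$ and $\Pk M(B)\le G(u(B))$ for every $B$.
\item For every finite chain $0\le v_0\le v_1\le\dots\le v_n$, there is an $x\in\mathcal X$ with $\|v_0+x\|\le G_0(v_0)$ and $\|v_j+x\|\le G(v_j)$ for $j=0,\dots,n$.
\end{enumerate}
The equivalence also holds for mechanisms without messages.
\end{theorem}

Chains arise because an unlikely scenario barely changes the Players' incentives but counts fully in the peak. Adding ever less likely scenarios forces one schedule to serve all of them.

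\vspace{.1cm}
\noindent\textbf{Example 1: Two Periods.} Let $T=2$ and $R=12$, and take the chain $(12,0)\le(12,24)$. The optimal peaks are $12$ and $24$. A ratio of $\kappa$ requires $x^1\le12(\kappa-1)$ and $x^2\le24(\kappa-1)$. Since $x^1+x^2=12$, this forces $\kappa\ge4/3=\kappa_2$.

\vspace{.1cm}
For the converse, observe that the quantiles of a forecast form a chain. A \emph{report} is a tuple $F=(F^1,\dots,F^T)$ of distribution functions on $[0,\infty)$, with quantiles $q_F^t(\tau)=\min\{y\mid F^t(y)\ge\tau\}$. If (b) holds, compactness of $\mathcal X$ gives a schedule $z(F)\in\mathcal X$ with
\begin{equation}\label{eq:z}
\begin{aligned}
\|q_F(\tfrac12)+z(F)\|&\le G_0(q_F(\tfrac12)),\\
\|q_F(\tau)+z(F)\|&\le G(q_F(\tau))\quad\forall\,\tau\in[\tfrac12,1).
\end{aligned}
\end{equation}

\vspace{.1cm}
\noindent\textbf{\emph{-- Quantile pricing}} (QP): Player $i$ submits a report $F_i$. They pay for departing from its schedule and for its inaccuracy:
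\begin{align*}
J_i^{\rm QP}&\triangleq\|a_i-w_iz(F_i)\|+S(F_i;b),\\
S(F;b)&\triangleq\sum_t\int_0^\infty\big(F^t(y)-\mathbb I[b^t\le y]\big)^2e^{-y}\,dy .
\end{align*}
Reporting the true marginals and following their schedule is a dominant strategy. With $G_0=G=\kappa_TW$, this mechanism proves Theorem~\ref{thm:main}(b). By \eqref{eq:z}, its schedule is within $\kappa_T$ of optimal at every quantile level from the median upward.

\subsection{Between Anytime and Coincident Peak Pricing}

We next ask how much of CP and AP one mechanism can retain. For $c,\rho\ge1$, call a mechanism \emph{$c$-consistent} if $\Pk M(b)\le c\,\Pk{CP}(b)$ for every deterministic $b$. Call it \emph{$\rho$-robust} if $\Pk M(B)\le\rho\,\Pk{AP}(B)$ for every $B$. For these two goals, a tariff without messages suffices.

\vspace{.2cm}
\noindent\textbf{\emph{-- Allowance pricing}} (AL): After observing $b$, the provider sets an allowance for each period,
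\[
L^t(b)\triangleq\min\big\{cW(b)-b^t,\ \rho\mu+(\rho-1)\|b\|\big\}.
\]
Player $i$ pays the demand rate on consumption above their share of it:
\[
J_i^{\rm AL}\triangleq\sum_tp^ta_i^t+p^{\rm D}\sum_t\big[a_i^t-w_iL^t(b)\big]_+ .
\]
The first term of the allowance steers load away from busy periods. The second limits how much load can gather in one period.

\begin{theorem}\label{thm:frontier}
Let $c,\rho\ge1$. A $c$-consistent and $\rho$-robust mechanism exists if and only if
\begin{equation}\label{eq:frontier}
\frac Tk(c-1)+\frac{T+k}{T-k}(\rho-1)\ge1\quad\forall\,k\in[T-1].
\end{equation}
When \eqref{eq:frontier} holds, allowance pricing is such a mechanism for any rates with $p^t\ge0$ and $p^{\rm D}>T\max_tp^t$. Moreover, if each $b^t$ is confined to an interval of length $\omega$, then $\Pk{AL}(B)\le cW(u)+\omega$.
\end{theorem}

In particular, a mechanism that matches CP on deterministic baselines cannot be $\rho$-robust for any $\rho<2T/(T+1)$.

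\vspace{.1cm}
\noindent\textbf{Example 2: Short and Long Horizons.} For $T=2$, condition \eqref{eq:frontier} reads $2c+3\rho\ge6$. Its endpoints $(3/2,1)$ and $(1,4/3)$ are the ratios in the two numerical examples of \cite{SM}. Condition \eqref{eq:frontier} holds for every $T$ if and only if
\begin{equation}\label{eq:curve}
\sqrt{c-1}+\sqrt{2(\rho-1)}\ge\sqrt\rho .
\end{equation}
The balanced point is $c=\rho=(1+\sqrt2)/2\approx1.207$. The curve is steep near $c=1$. Conceding $5\%$ on deterministic baselines lowers the worst excess over AP from $100\%$ to under $51\%$.

\subsection{Progressive Peak Pricing}

Proposition~4 of \cite{SM} gives $\Pk{PP}\le\Pk{CP}$ for uniform rates and continuous $B$ under two assumptions. The first is that $u^1=\dots=u^T$. The second is that the Players cannot affect the distribution of $\hat t$. Without these assumptions the inequality can fail by a wide margin.

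\begin{theorem}\label{thm:pp}
Suppose $p^1=\dots=p^T$.
\begin{enumerate}[label=(\alph*)]
\item For $\delta\ge1$, whenever $\Pk{PP}(B)$ is finite,
\[
\Pk{PP}(B)\le\min\Big\{\frac{2T-1}{T}W(u),\ \frac{2T}{T+1}\Pk{AP}(B)\Big\}.
\]
The first bound also holds for AP. A single distribution attains it for AP, CP, and PP with every $\delta$.
\item For each $\delta>1$, the supremum of $\Pk{PP}(B)/\Pk{CP}(B)$, over all $B$ for which both are finite, equals $2-1/T$.
\item For each $\delta>1$ and $T\ge3$, this supremum is at least $3/2-1/T$ even if we require $u^1=\dots=u^T$.
\end{enumerate}
\end{theorem}

Thus no exponent improves the worst-case ratio of CP to the optimum. By Theorems~\ref{thm:main}(c) and~\ref{thm:frontier}, no other $1$-consistent mechanism can improve either bound in (a).

\vspace{.1cm}
\noindent\textbf{Example 3: A Single Spike.} Let $\delta=2$. First take $T=2$ and $r_1=r_2=6$. Let $b=(12,0)$ with probability $0.6$, and $b=(0,0)$ otherwise. CP induces $x=(0,12)$ and the optimal peak of $12$. Under PP the Players hedge, and $x=(4.8,7.2)$ is an equilibrium load with peak $16.8$.

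Next take $T=3$ and $r_1=r_2=12$. Let $b$ equal $12e_1$, $12e_2$, or $12e_3$ with probabilities $11/16$, $4/16$, and $1/16$. CP induces $x=(0,12,12)$, with peak $24$. PP has the equilibrium load $x=(3,6,15)$, with peak $27$. Here the progressive charge raises the largest flexible load. Consumption in period~1 lifts the most likely peak, which lets the Players hide more consumption in period~3.

\section{Conclusion}\label{sec:conclusion}

We determined the best guarantees that a forecast-independent mechanism can give for the worst-case peak in the market of \cite{SM}. The optimal price of anarchy is $\kappa_T$, and the tradeoff between CP and AP is the polygon \eqref{eq:frontier}. With uniform rates, progressive charges do not improve the worst case of CP and can be much worse on a given market.

Several questions remain. Our mechanism with ratio $\kappa_T$ either collects forecasts or uses discontinuous bills, and we do not know whether a convex tariff without messages can match it for every $T$. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:frontier} use unlikely scenarios, so they do not apply to the expected peak. Finally, we do not claim that the constant in Theorem~\ref{thm:pp}(c) is tight.

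\appendix

For a given mechanism, let $\mathcal E(B)$ be the set of limits of flexible loads of $\varepsilon_n$-equilibria with $\varepsilon_n\to0$. This is a closed subset of the compact set $\mathcal X$. It is nonempty exactly when $\Pk M(B)$ is finite, and then
\[
\Pk M(B)=\max_{x\in\mathcal E(B)}\|u(B)+x\|.
\]
Throughout, $d\triangleq R/(T-1)$. Note that $W(de_1)=d$ and $d+\mu=(2-1/T)d$.

\subsection{Proof of Theorem~\ref{thm:chain}}
\stepcounter{proofpart}

\begin{claim}\label{cl:closed}
Let $B_k\to B$ in total variation, with all supports in one bounded set. If $x_k\in\mathcal E(B_k)$ and $x_k\to x$, then $x\in\mathcal E(B)$.
\end{claim}

\begin{proof}
Let $K$ bound the absolute bills on that set, and let $\eta_k$ be the total variation distance from $B_k$ to $B$. At any profile, the expected bills under $B_k$ and $B$ differ by at most $2K\eta_k$. Choose a $(1/k)$-equilibrium for $B_k$ whose load is within $1/k$ of $x_k$. It is a $(1/k+4K\eta_k)$-equilibrium for $B$, and these loads tend to $x$.
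\end{proof}

\begin{claim}\label{cl:nec}
Statement (a) implies statement (b).
\end{claim}

\begin{proof}
We show by downward induction on $j$ that, for every $B$ with $u(B)=v_j$, some $x\in\mathcal E(B)$ satisfies
\begin{equation}\label{eq:induct}
\|v_l+x\|\le G(v_l)\quad\forall\,l\ge j.
\end{equation}
By (a), the set $\mathcal E(B)$ is nonempty and all its elements satisfy the inequality for $l=j$. This settles $j=n$.

For $j<n$, let $B_k$ be the mixture that equals $v_{j+1}$ with probability $1/k$ and follows $B$ otherwise. Its envelope is $v_{j+1}$. By induction, some $x_k\in\mathcal E(B_k)$ satisfies the inequalities for $l\ge j+1$. A limit point of $(x_k)$ satisfies them too. It lies in $\mathcal E(B)$ by Claim~\ref{cl:closed}, so it satisfies \eqref{eq:induct}.

Finally, take $j=0$ and the deterministic baseline $v_0$. The resulting $x$ also satisfies $\|v_0+x\|\le G_0(v_0)$ by (a).
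\end{proof}

\begin{claim}
If (b) holds, then quantile pricing satisfies (a), and so does a mechanism without messages.
\end{claim}

\begin{proof}
Each inequality in \eqref{eq:z} defines a closed subset of $\mathcal X$, and any finitely many of these intersect by (b). Hence $z(F)$ exists. Since $0\le S\le T$, the bills are bounded.

Let $F_B$ list the marginals of $B$, and put
\[
D(F,F')^2=\sum_t\int_0^\infty\big(F^t(y)-F'^t(y)\big)^2e^{-y}\,dy .
\]
Expanding the square gives
\[
\E\,S(F;b)=D(F,F_B)^2+\E\,S(F_B;b).
\]
So $(F_B,w_iz(F_B))$ is optimal for Player $i$ whatever the others do, and an exact equilibrium exists. In every $\varepsilon$-equilibrium,
\begin{equation}\label{eq:near}
\|a_i-w_iz(F_i)\|+D(F_i,F_B)^2\le\varepsilon\quad\forall\,i.
\end{equation}

Suppose that reports $F_k$ satisfy $D(F_k,F_B)\to0$ and $z(F_k)\to z$. By monotonicity, $F_k^t\to F_B^t$ at every continuity point of $F_B^t$. This implies convergence of the quantile functions at every continuity point of $q^t_{F_B}$ \cite[Lemma~21.2]{vdV}. Passing to the limit in \eqref{eq:z} gives
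\[
\|q_{F_B}(\tau)+z\|\le G(q_{F_B}(\tau))
\]
for all but countably many $\tau\in[\frac12,1)$. As $\tau\to1$ we have $q_{F_B}(\tau)\to u$, so $\|u+z\|\le G(u)$. If $b$ is deterministic, then $q_{F_B}$ is constantly $b$, and we also obtain $\|b+z\|\le G_0(b)$.

By \eqref{eq:near}, every $x\in\mathcal E(B)$ is a convex combination $\sum_iw_iz_i$ of such limits. Convexity of the norm proves (a).

To remove the messages, we encode the report in the action. The reports form a separable space under $D$, so there is a sequence $(F_k)$ of reports whose every tail is dense. Since $\mathcal X$ has no isolated points, we can choose distinct $y_k\in\mathcal X$ with $\|y_k-z(F_k)\|\le1/k$. Bill Player $i$ the amount $S(F_k;b)+1/k$ if $a_i=w_iy_k$, and $T+2$ for any other action. The infimum of the expected bill is $\E\,S(F_B;b)\le T$. Hence $\varepsilon$-equilibria exist, and for $\varepsilon<1$ each Player uses an index $k$ with $D(F_k,F_B)^2+1/k\le\varepsilon$. The preceding two paragraphs now apply.
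\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\stepcounter{proofpart}

Write $\theta=1-1/T$, so that $\kappa_T=1/(1-\theta^T)$.

\subsubsection{Lower bounds} Suppose $\PoA({\rm M})\le\kappa<\infty$. Put $h_j=\mu\theta^{-j}$ and
\[
v_j=(h_1,\dots,h_j,0,\dots,0),\qquad j=0,\dots,T.
\]
Since $h_j-h_{j-1}=h_j/T$, we have $\mu+\frac1T\sum_{l=1}^jh_l=h_j$, and so $W(v_j)=h_j$. Theorem~\ref{thm:chain} with $G_0=G=\kappa W$ gives an $x\in\mathcal X$ with $x^j\le(\kappa-1)h_j$ for all $j\in[T]$. Summing,
\[
R\le(\kappa-1)\sum_{j=1}^Th_j=(\kappa-1)R\,(\theta^{-T}-1),
\]
which rearranges to $\kappa\ge\kappa_T$.

Now suppose the guarantee holds only for product distributions with densities. Use the chain $v_j+\sigma\mathbf 1$ with $\sigma>0$. In the induction of Claim~\ref{cl:nec}, form $B_k$ by mixing each marginal independently, with weight $1/k$, with the uniform distribution on $[0,v_{j+1}^t+\sigma]$. This stays in the class and moves $B$ by at most $T/k$ in total variation. So \eqref{eq:induct} holds for the shifted chain, and letting $\sigma\to0$ completes part (a).

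For part (c), apply Theorem~\ref{thm:chain} with $G_0=W$ and $G=\kappa W$ to the chain $0\le de_1$. The condition $\|x\|\le W(0)=\mu$ forces $x=\mu\mathbf 1$. Hence $d+\mu\le\kappa d$, that is, $\kappa\ge2-1/T$.

\subsubsection{Upper bound} By Theorem~\ref{thm:chain}, part (b) follows from the next claim.

\begin{claim}
For every chain $0\le v_0\le\dots\le v_n$, some $x\in\mathcal X$ satisfies $\|v_j+x\|\le\kappa_TW(v_j)$ for all $j$.
\end{claim}

\begin{proof}
Period $t$ can hold a flexible load of $\min_j(\kappa_TW(v_j)-v_j^t)\ge0$. It suffices to show that these capacities sum to at least $R$.

Let $j(t)$ attain the minimum for period $t$, and relabel the periods so that $j(1)\le\dots\le j(T)$. Put $y_t=v_{j(t)}^t$ and $W_t=W(v_{j(t)})$. For $s\le t$ we have $v_{j(t)}^s\ge y_s$. Thus \eqref{eq:W} gives
\[
W_t\ge\mu+\frac1T\sum_{s\le t}y_s\qquad\text{and}\qquad W_t\ge y_t .
\]
Weight these inequalities by $\theta^{t-1}$ and $1-\theta^{t-1}$, respectively, and sum over $t$. The constant term is $\mu\sum_t\theta^{t-1}=R(1-\theta^T)$. The coefficient of $y_s$ is
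\[
1-\theta^{s-1}+\frac1T\sum_{t=s}^T\theta^{t-1}=1-\theta^T .
\]
Hence $\kappa_T\sum_tW_t\ge R+\sum_ty_t$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}
\stepcounter{proofpart}

For $k\in[T-1]$, put $m_k=R/k$. Multiplying the $k$th inequality of \eqref{eq:frontier} by $(T-k)\mu$ and adding $k\mu$ shows that it is equivalent to
\begin{equation}\label{eq:cap}
k\big(\rho\mu+(\rho-1)m_k\big)+(T-k)(c-1)m_k\ge R .
\end{equation}

\subsubsection{Lower bound} Let $v_0$ equal $0$ in $k$ periods and $m_k$ in the others, and let $v_1=m_k\mathbf 1$. Then $W(v_0)=m_k$. By \eqref{eq:known}, a $c$-consistent and $\rho$-robust mechanism satisfies Theorem~\ref{thm:chain}(a) with $G_0=cW$ and $G(v)=\rho(\|v\|+\mu)$. The resulting $x$ is at most $(c-1)m_k$ wherever $v_0^t=m_k$, and at most $\rho\mu+(\rho-1)m_k$ everywhere. Summing gives \eqref{eq:cap}.

\subsubsection{Allowance pricing} Assume \eqref{eq:frontier}.

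\begin{claim}\label{cl:enough}
For every $b$, we have $L(b)\ge0$ and $\sum_tL^t(b)\ge R$.
\end{claim}

\begin{proof}
Nonnegativity follows from $c,\rho\ge1$ and $W(b)\ge\|b\|$. Let $k$ count the periods in which the second term attains the minimum defining $L^t$. If $k=0$, the sum is at least $TW(b)-\sum_tb^t\ge R$. If $k=T$, it is at least $T\mu=R$.

Otherwise, let $y$ be the mean of $b^t$ over the other $T-k$ periods. Then $\|b\|\ge y$, and by \eqref{eq:W} the sum is at least
\begin{align*}
\phi(y)={}&k\big(\rho\mu+(\rho-1)y\big)\\
&+(T-k)\big(c\max\{y,\ \mu+(1-\tfrac kT)y\}-y\big).
\end{align*}
The function $\phi$ is affine on $[0,m_k]$ and nondecreasing on $[m_k,\infty)$. Clearly $\phi(0)\ge R$, and $\phi(m_k)\ge R$ is \eqref{eq:cap}.
\end{proof}

\begin{claim}\label{cl:within}
Every action minimizing $\E\,J_i^{\rm AL}$ satisfies $a_i^t\le w_i\max_{b\in\supp(B)}L^t(b)$ for all $t$.
\end{claim}

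\begin{proof}
Suppose this fails at $t$. By Claim~\ref{cl:enough}, for each $b\in\supp(B)$ there is an $s\ne t$ with $a_i^s<w_iL^s(b)$. For some fixed $s$, this event has probability at least $1/T$. Moving consumption from $t$ to $s$ then changes the expected bill at the one-sided rate
\[
p^s-p^t-p^{\rm D}\,\mathbb P\big[a_i^s<w_iL^s(b)\big]\le p^s-p^{\rm D}/T<0,
\]
a contradiction.
\end{proof}

Each expected bill is continuous and depends only on the Player's own action. So exact equilibria exist, and limits of $\varepsilon$-equilibria consist of minimizers. By Claim~\ref{cl:within} and the monotonicity of $W$, every $x\in\mathcal E(B)$ satisfies
\[
x^t\le\rho\mu+(\rho-1)\|u\|,\qquad x^t\le cW(u)-(u^t-\omega).
\]
The first inequality gives $\rho$-robustness. The second gives $\Pk{AL}(B)\le cW(u)+\omega$, and the case $\omega=0$ is $c$-consistency. This proves the theorem.

To obtain \eqref{eq:curve}, put $\alpha=k/T$ and rewrite \eqref{eq:frontier} as
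\[
\frac{c-1}{\alpha}+\frac{2(\rho-1)}{1-\alpha}\ge\rho .
\]
By the Cauchy--Schwarz inequality and its equality case, the infimum of the left side over rational $\alpha\in(0,1)$ is $\big(\sqrt{c-1}+\sqrt{2(\rho-1)}\big)^2$.

\subsection{Proof of Theorem~\ref{thm:pp}}
\stepcounter{proofpart}

With uniform rates the time-of-use cost is constant, so we may take $J_i=(a_i^{\hat t})^\delta$. Call $a$ a \emph{limit equilibrium} if it is the limit of $\varepsilon_n$-equilibria $a^{(n)}$ with $\varepsilon_n\to0$. Bills jump at ties, so we first describe these limits. Let $I(a;b)$ be the set of all peak periods, and put
\[
\ell_i(a;b)=\min_{t\in I(a;b)}a_i^t,\qquad C_i(a)=\E\big[\ell_i(a;b)^\delta\big].
\]

\begin{claim}\label{cl:limit}
A limit equilibrium $a=\lim a^{(n)}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $C_i(a)\le C_i(a_i',a_{-i})$ for all $i$ and all actions $a_i'$.
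\item $\E\,J_i(a^{(n)})\to C_i(a)$ for all $i$.
\item If $\supp(B)$ is finite, then for each $b$ in it, one period of $I(a;b)$ attains $\ell_i(a;b)$ for all $i$ at once.
\end{enumerate}
\end{claim}

\begin{proof}
For fixed $b$, the coincident peak of $a^{(n)}$ eventually lies in $I(a;b)$. Fatou's lemma gives $C_i(a)\le\liminf\E\,J_i(a^{(n)})$.

Given $a_i'$ and $\tau\in(0,1)$, let $a_i''=(1-\tau)a_i'+\tau(r_i/T)\mathbf 1$. Take $t\in I(a_i',a_{-i};b)$ and $s\in I(a_i'',a_{-i};b)$. Adding the two inequalities that compare the loads at $s$ and $t$ gives $a_i'^s\le a_i'^t$. Hence $a_i''^s\le\ell_i(a_i',a_{-i};b)+\tau r_i$. The coincident peak of $(a_i'',a^{(n)}_{-i})$ is eventually such an $s$. The equilibrium condition and the reverse Fatou lemma now give
\[
\limsup\E\,J_i(a^{(n)})\le\E\big[(\ell_i(a_i',a_{-i};b)+\tau r_i)^\delta\big].
\]
Letting $\tau\to0$ proves (i), and taking $a_i'=a_i$ proves (ii).

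For (iii), pass to a subsequence on which the coincident peak is a fixed period $t(b)\in I(a;b)$ for each $b$. Then $a_i^{t(b)}\ge\ell_i(a;b)$, and (ii) forces equality for every $i$ and $b$.
\end{proof}

\begin{claim}\label{cl:dich}
At a limit equilibrium, either $\|b+x\|=\|b\|$ for all $b\in\supp(B)$, or every period lies in $I(a;b)$ for some $b\in\supp(B)$.
\end{claim}

\begin{proof}
Suppose first that $C_i(a)=0$ for all $i$. By Claim~\ref{cl:limit}(ii), the expected flexible load at the coincident peak of $a^{(n)}$ tends to zero. That load is at least $\|b+x^{(n)}\|-\|b\|\ge0$. So the first alternative holds almost surely, and by continuity on the whole support.

Now suppose $C_i(a)>0$ and some period $s$ is never a peak. By compactness, its load is at least some $\gamma>0$ below the peak throughout the support. Fix $0<\tau<\gamma/T$, and let Player $i$ move $\min\{\tau,a_i^t\}$ from every $t\ne s$ to $s$. Period $s$ is still never a peak.

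Fix $b$, let $t\in I(a;b)$ attain $\ell_i(a;b)$, and let $t'$ be a peak after the move. Either Player $i$ now consumes nothing at $t'$, or $t'$ lost exactly $\tau$. In the latter case $t$ is still a peak. In both cases, the new value of $\ell_i$ is at most $[\ell_i(a;b)-\tau]_+$. Thus $C_i$ strictly decreases, contradicting Claim~\ref{cl:limit}(i).
\end{proof}

\subsubsection{The bounds in (a)} In the first case of Claim~\ref{cl:dich}, the peak is $\|u\|$ and both bounds hold. In the second case,
\begin{equation}\label{eq:range}
x^t\le u^s+x^s\quad\forall\,s,t .
\end{equation}
Summing over $s\ne t$ gives $Tx^t\le R+\sum_{s\ne t}u^s$. This also holds for the even load induced by AP. It implies
\[
u^t+x^t\le\Big(1-\frac1T\Big)u^t+\mu+\frac1T\sum_su^s\le\Big(2-\frac1T\Big)W(u).
\]
With $m=\|u\|$, the peak is also at most $\min\{(2-1/T)m+\mu,\ m+R\}$. The ratio of this quantity to $m+\mu$ increases for $m\le R$ and decreases for $m\ge R$. At $m=R$ it equals $2T/(T+1)$, which gives the second bound. Since $\Pk{CP}(B)\ge W(u)$, we have also proved the upper bound in (b).

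\subsubsection{A spike in one period} We will verify equilibria of the form $a_j=w_jy$ with $y\in\mathcal X$. Suppose Player $i$ deviates to $w_iy'$, and put $g=b+(1-w_i)y$. Comparing any peak period $t$ with any period $s$ gives
\begin{equation}\label{eq:pay}
w_iy'^t\ge w_iy'^s+g^s-\|g\| .
\end{equation}

Let $b=de_1$ with probability $q\in[1/T,1)$, and $b=0$ otherwise. Then $W(u)=d$. Define
\[
f(\zeta)=q\zeta^\delta+(1-q)\Big(\frac{R-\zeta}{T-1}\Big)^\delta .
\]

\begin{claim}\label{cl:eq1}
Let $y=(\zeta,\nu,\dots,\nu)\in\mathcal X$ with $\zeta\le\nu$. If $\zeta$ minimizes $f$ on $[0,R]$, then $a_j=w_jy$ is an exact equilibrium.
\end{claim}

\begin{proof}
Note that $\nu\le d$. When $b=de_1$ we have $\|g\|=g^1$, and when $b=0$ we have $\|g\|=g^s$ for all $s\ge2$. By \eqref{eq:pay}, a deviator's coincident consumption is at least $w_iy'^1$ in the first case and $w_i(R-y'^1)/(T-1)$ in the second. So their expected bill is at least $w_i^\delta f(y'^1)$. Equality holds at $y'=y$, because ties go to the earliest period.
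\end{proof}

For $q=1/T$, the point $\zeta=\mu$ minimizes $f$ for every $\delta\ge1$. Hence AP, CP, and PP all have peak $d+\mu=(2-1/T)d$. This completes (a).

\begin{claim}
If $q>1/T$, then $\Pk{CP}(B)=d$.
\end{claim}

\begin{proof}
For $\delta=1$ the function $f$ is increasing, so Claim~\ref{cl:eq1} gives an equilibrium with $\zeta=0$.

Let $a$ be any limit equilibrium. The first case of Claim~\ref{cl:dich} fails at $b=0$. So every $s\ge2$ is a peak for some $b$, and therefore $x^2=\dots=x^T=\|x\|$. Suppose $x^1>0$. Then $\|x\|<d$, so $I(a;de_1)=\{1\}$.

On the set $I(a;0)\supseteq\{2,\dots,T\}$, the sum $x=\sum_ia_i$ is constant. By Claim~\ref{cl:limit}(iii), the actions have a common minimizer on this set, so each is constant on it. Thus $a_i=(\alpha_i,\beta_i,\dots,\beta_i)$ and $C_i(a)=q\alpha_i+(1-q)\beta_i$.

Let a Player with $\alpha_i>0$ spread $\alpha_i$ evenly over periods $2,\dots,T$. The flexible loads there stay equal, and hence at most $d$. So period~1 remains a peak when $b=de_1$. Then $C_i$ falls by at least $\alpha_i\big(q-\frac{1-q}{T-1}\big)>0$, a contradiction. Hence $x=(0,d,\dots,d)$.
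\end{proof}

For $\delta>1$ and $q>1/T$, the minimizer of $f$ satisfies
\[
\frac\zeta\nu=\Big(\frac{1-q}{(T-1)q}\Big)^{1/(\delta-1)}<1 .
\]
By Claim~\ref{cl:eq1}, $d+\zeta\le\Pk{PP}(B)<\infty$. As $q\downarrow1/T$ we have $\zeta\to\mu$, so $\Pk{PP}/\Pk{CP}\to2-1/T$. This proves (b).

\subsubsection{A spike in a random period} Let $T\ge3$. Let $b=de_t$ with probability proportional to $\pi_t$, where
\[
\pi_1>2,\quad\pi_2=\dots=\pi_{T-1}=1,\quad\pi_T=\eta\in(0,1).
\]
Then $u=d\mathbf 1$. Consider loads
\[
y=(\zeta,\nu,\dots,\nu,\zeta+d)\in\mathcal X,\qquad0\le\zeta<\nu .
\]
Equivalently, $0\le\zeta<(T-2)d/T$ and $\nu=d-2\zeta/(T-2)$.

When $b=de_t$, we have $\|g\|=g^t$ in \eqref{eq:pay}. Apply that inequality with $s=t$, and also with $s=T$ when $b=de_1$. A deviator's expected bill is then at least $w_i^\delta\Phi(y')/\sum_t\pi_t$, where
\[
\Phi(y')=\pi_1\max\{y'^1,\ y'^T-d\}^\delta+\sum_{t\ge2}\pi_t(y'^t)^\delta .
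\]
Equality holds at $y'=y$. Thus $a_j=w_jy$ is an exact equilibrium whenever $y$ minimizes the convex function $\Phi$ on $\mathcal X$.

\begin{claim}
For this distribution, $\Pk{CP}(B)=2d$.
\end{claim}

\begin{proof}
For $\delta=1$, the vector $(\pi_1-1+\eta,1,\dots,1)$ is a subgradient of $\Phi$ at $y=(0,d,\dots,d)$. Its first entry exceeds $1$, so $y$ minimizes $\Phi$ and an equilibrium exists.

Let $a$ be any limit equilibrium. The first case of Claim~\ref{cl:dich} would force $x=0$. So \eqref{eq:range} holds, and any two coordinates of $x$ differ by at most $d$. Consequently $t\in I(a;de_t)$, and every other period in this set has flexible load $x^t+d$. The common minimizer in Claim~\ref{cl:limit}(iii) must therefore be $t$. It follows that $C_i(a)$ is the $\pi$-weighted mean of $a_i$. It also follows that $a_i^t\ge a_i^1$ for all $i$ and all $t$ in $H=\{t\mid x^t=x^1+d\}$.

Suppose $x^1>0$, and choose $i$ with $a_i^1>0$. Let $s$ minimize $x$ over $\{2,\dots,T\}$. Then $s\notin H$, since otherwise $\sum_tx^t>(T-1)d=R$. For small $\tau>0$, let Player $i$ move $\tau$ units from each period of $\{1\}\cup H$ to $s$.

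We check that coordinates of $x$ still differ by at most $d$. Only pairs with $x^t=x^{t'}+d$ matter. If $t'=1$, both coordinates fall by $\tau$. If $t'\ne1$, then $t'\notin H$ and $t\ne s$, so their difference does not grow.

Hence the new $C_i$ is at most the $\pi$-weighted mean of the new action. This mean has strictly decreased, because
\[
\pi_1+\sum_{t\in H}\pi_t>2+(|H|-1)\ge(|H|+1)\pi_s .
\]
This contradicts Claim~\ref{cl:limit}(i). So $x^1=0$, and then $x=(0,d,\dots,d)$.
\end{proof}

Now fix $\delta>1$ and $0<\zeta<(T-2)d/T$. Define $\pi_1$ by
\[
\pi_1\zeta^{\delta-1}+\eta(\zeta+d)^{\delta-1}=2\nu^{\delta-1}.
\]
Since $\zeta<\nu$, for small $\eta$ we have $\pi_1>2$ and $\lambda\triangleq\nu^{\delta-1}/(\pi_1\zeta^{\delta-1})\le1$. Weighting the two terms of the maximum in $\Phi$ by $\lambda$ and $1-\lambda$ gives the subgradient $\delta\nu^{\delta-1}\mathbf 1$ at $y$. So $y$ minimizes $\Phi$ on $\mathcal X$, and $2d+\zeta\le\Pk{PP}(B)<\infty$. Letting $\zeta\uparrow(T-2)d/T$ proves (c). The second market of Example~3 has $\zeta=3$, $\nu=6$, $\eta=1/4$, and $\pi_1=11/4$.

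\subsubsection{Two variations} The lower bounds in (b) and (c) do not need atoms when $N=1$. Replace $b$ by $b+\sigma\xi$, with $\xi$ independent and uniform on $[0,1]^T$. Approximate equilibria exist because there is one Player. The proof of Claim~\ref{cl:limit}(i) is unchanged if $\sigma\to0$ along with $\varepsilon_n$. So their limits minimize $C_1$ for the original distribution. Under CP, such a minimizer is a limit equilibrium of the original game, approached by the actions $a_1''$ of that proof. It therefore equals $(0,d,\dots,d)$. Under PP, inequality \eqref{eq:pay} holds at every peak period, so our lower bounds on the expected bill also bound $C_1$. Strict convexity of $f$, and of $\Phi$ on $\mathcal X$, then forces $x^1=\zeta$ and $x=y$, respectively. The same ratios are thus approached by distributions with densities.

Finally, suppose that Players may consume more than $r_i$ and that the common rate is $p>0$. By the comparison of peaks in Claim~\ref{cl:limit}, scaling an action down to total $r_i$ never raises the coincident consumption. It also saves $p$ times the surplus. So the equilibria above remain equilibria, and each Player's surplus in an $\varepsilon$-equilibrium is at most $\varepsilon/p$. Limit equilibria therefore have no surplus, and the proof of Theorem~\ref{thm:pp} applies unchanged.

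\end{document}
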